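\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\en}[1]{\|#1\|_{L^2}}
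\renewcommand{\top}{\mathsf{T}}

\title{\LARGE\bf A Two-Sided Reduction of Probabilistic Reachability to
Deterministic Reachability with an Energy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time stochastic systems with one-sided Lipschitz drift and bounded Lipschitz diffusion. Existing contraction-based reachable sets are tight only for the worst system in this class. We determine the probabilistic reachable set of each individual system up to an explicit buffer, at any noise intensity. Given a failure probability $\delta\le 1/2$, replace the noise by a deterministic disturbance whose $L^2$ norm is at most the Gaussian $(1-\delta)$-quantile. The resulting reachable set, dilated by the buffer, is a probabilistic reachable set. Conversely, it lies within the same buffer of every probabilistic reachable set. For additive noise the buffer does not depend on $\delta$. It is $\sqrt2$ times the classical root-mean-square deviation bound, and no buffer below that bound works in general, even in the plane. For nondegenerate additive noise, exponential growth of the buffer in time can be exchanged for a square-root change in the budget. We also treat closed sets of failing trajectories under sampled-data feedback. There the optimal failure probability is bounded above and below through a deterministic game with an energy budget. The proofs rest on an exact formula for the largest probability that an adapted drift of bounded energy can give to an event on Wiener space.
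\end{abstract}

\begin{IEEEkeywords}
Reachability analysis, stochastic systems, large deviations, dynamic games
\end{IEEEkeywords}

\section{Introduction}

Reachability analysis determines which states a dynamical system can visit from given initial conditions under given inputs. It is a standard way to certify that a vehicle or a robot stays away from an unsafe region. For deterministic systems it is supported by a large set of tools, including Hamilton--Jacobi games~\cite{MBT}, contraction theory and dissipation inequalities.

A system driven by Brownian noise can often reach every state. One therefore asks for a \emph{probabilistic reachable set} ($\delta$-PRS), which contains the state with probability at least $1-\delta$. Three groups of methods are relevant here.

The first group uses stochastic dynamic programming~\cite{APLS,ECL}. These methods are exact, but they require an integral recursion or a second-order partial differential equation on the state space.

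The second group reduces the problem to a deterministic one. Building on the mean-square estimate of Pham, Tabareau and Slotine~\cite{PTS}, Jafarpour, Liu and Chen~\cite{JLC} showed that the noise-free reachable set, dilated by a ball with radius of order $\sqrt{n+\log(1/\delta)}$, is a $\delta$-PRS. Later work improved the constants~\cite{LPC} and treated whole trajectories~\cite{tube}, time-varying metrics~\cite{LMYC}, feedback planning~\cite{MLCC} and discrete-time multiplicative noise~\cite{AXC}. These bounds are tight in the sense that some system in the class has fluctuations of the same order. For a given system they can be arbitrarily loose, and a failed safety test does not show that the system is unsafe. A gain from nonlinearity at the level of the stationary variance is shown in~\cite{Bah}.

The third group uses large deviations. As the noise vanishes, the exponential rate of a rare event is the least energy of a deterministic disturbance that produces it~\cite{FW}, and escape problems with feedback become deterministic games~\cite{DK,DM}. Structural reliability uses the Gaussian tail of a similar least distance as an approximation of the failure probability~\cite{HL}. These descriptions are specific to the system, but a limit or an approximation does not certify a prescribed $\delta$. The closest result is that of Criens, Hartmann and Kupper~\cite{CHK}, who give two-sided estimates at finite noise for globally Lipschitz, possibly path-dependent equations without a control input. In their basic estimate the error is added to a $p$th root of the probability, where $p$ is of the order of the inverse noise variance.

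In this work we address, for each individual system, the problem posed in~\cite[Problem~1]{JLC} of finding the tightest $\delta$-PRS. We assume a one-sided Lipschitz drift and a bounded Lipschitz diffusion. For $\delta\le1/2$, let $\beta$ be the Gaussian $(1-\delta)$-quantile. Let $\mR^\beta_t$ be the reachable set when the noise is replaced by a disturbance of $L^2$ norm at most $\beta$. We prove that, for an explicit $r$,
\begin{gather*}
\mR^\beta_t\oplus\mB(r)\ \text{ is a $\delta$-PRS, and}\\
\mR^\beta_t\subseteq \mS\oplus\mB(r)\ \text{ for every $\delta$-PRS }\mS
\end{gather*}
(Theorem~\ref{thm:prs}). For additive noise $r$ does not depend on $\delta$. Thus one deterministic set describes the shape of the tail at every probability level, with a fixed error. We find the exact threshold for admissible buffers under additive noise (Theorem~\ref{thm:sharp}). If the dynamics expand at rate $c>0$, the buffer grows like $e^{ct}$, as does the radius in~\cite{JLC}. For nondegenerate additive noise we remove this growth by changing the budget by $O(\sqrt{nct})$ (Theorem~\ref{thm:log}).

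We then consider sampled-data feedback and an arbitrary closed set of failing trajectories. We bound the least achievable failure probability above and below by Gaussian tails of the value of a deterministic game, played with a dilated and an eroded failure set (Theorem~\ref{thm:game}). For contracting systems with additive noise, the margin is independent of $\delta$ and of the sampling times, and it grows like $\sqrt{\log T}$ with the horizon. Up to this margin, the deterministic condition is necessary as well as sufficient.

The main tool is an identity on Wiener space (Theorem~\ref{thm:gauss}). With respect to adapted drifts of bounded energy, every event behaves exactly like a half-space. This is an adapted form of the Gaussian isoperimetric inequality~\cite{Bor}, and it takes the role that the Bou\'e--Dupuis formula~\cite{BD} has in large deviations. Remark~\ref{rem:credit} describes its antecedents.

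Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:form} states the problems. Section~\ref{sec:lim} explains the limitations of existing bounds. Section~\ref{sec:gauss} proves the identity. Sections~\ref{sec:prs} and~\ref{sec:game} apply it to reachable sets and to feedback. Section~\ref{sec:case} gives two case studies.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mB(r)$ for the closed ball of radius $r$ about the origin, and $\oplus$ for the Minkowski sum. The horizon is $T<\infty$. We set $\en{w}^2=\int_0^T\|w_t\|^2dt$ and
\[
\mD_b=\{w\in L^2([0,T];\R^m):\en{w}\le b\},
\]
and call $b$ the \emph{budget}. The standard normal distribution function is $\Phi$. For $\delta\in(0,\frac12]$ we put $\beta_\delta=\Phi^{-1}(1-\delta)$, so that $0\le\beta_\delta\le\sqrt{2\log(1/\delta)}$.

\subsection{Deterministic Dynamics with an Energy Budget}
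Consider
\begin{equation}\label{eq:det}
\dot x_t=f(x_t,u_t,t)+g_t(x_t)w_t,\qquad x_0\in\mX_0\subseteq\R^n,
\end{equation}
where the input $u_t$ lies in a compact set $\mU\subset\R^d$ and $w\in L^2([0,T];\R^m)$. Throughout, $f$ and $g$ are continuous, and $f$ is locally Lipschitz in $x$ uniformly in $(u,t)$.

\begin{assumption}\label{as:1}
There are continuous functions $c_t\in\R$, $\sigma_t>0$, $\nu_t\ge0$ and a constant $\ell\ge0$ such that, for all $x,y,u,t$,
\begin{enumerate}
\item $(x-y)^\top(f(x,u,t)-f(y,u,t))\le c_t\|x-y\|^2$;
\item $g_t(x)g_t(x)^\top\preceq\sigma_t^2I_n$ and $\tr(g_t(x)g_t(x)^\top)\le\nu_t$;
\item $\|g_t(x)-g_t(y)\|\le\ell\|x-y\|$.
\end{enumerate}
\end{assumption}

One may always take $\nu_t=n\sigma_t^2$. Up to the regularity conventions above, this is the setting of~\cite{JLC}. The noise is \emph{additive} if $\ell=0$.

Equation~\eqref{eq:det} has a unique solution $x^{u,w}$, written $x^w$ when the input is understood. For fixed $x_0$ and $u$, the map $w\mapsto x^w$ is continuous from $\mD_b$ with the weak topology to $C([0,T];\R^n)$. Indeed, these trajectories are uniformly bounded and equicontinuous, and every uniform limit solves the limiting integral equation.

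\begin{definition}[Budgeted reachable set]
The set $\mR^b_t$ is the closure of the set of states $x_t^{u,w}$ with $x_0\in\mX_0$, $u$ piecewise continuous and $w\in\mD_b$. It is empty for $b<0$.
\end{definition}

In particular, $\mR^0_t$ is the closure of the noise-free reachable set.

\subsection{Change of Drift}
Let $W$ be the canonical $m$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\mF_t)$. Let $\mW_b$ be the set of progressively measurable processes $w$ with $\en{w}\le b$ almost surely. For $w\in\mW_b$, define an equivalent probability measure by
\[
\frac{d\PP^w}{d\PP}=\exp\Big(\int_0^Tw_t^\top dW_t-\tfrac12\en{w}^2\Big).
\]
By Girsanov's theorem, $B_t=W_t-\int_0^tw_sds$ is an $(\mF_t)$-Brownian motion under $\PP^w$. We also use that every bounded martingale has the form $M_0+\int_0^th_s^\top dW_s$. Finally, a nonnegative local martingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. See~\cite{RY} for these facts.

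\section{Reachability of Stochastic Systems}\label{sec:form}

\subsection{Problem Statement}
The stochastic system is
\begin{equation}\label{eq:sde}
dX_t=f(X_t,u_t,t)dt+g_t(X_t)dW_t,\qquad X_0=x_0 .
\end{equation}
Under Assumption~\ref{as:1} it has a unique strong solution for each progressively measurable input.

\begin{definition}[$\delta$-PRS~\cite{JLC}]
A closed set $\mS\subseteq\R^n$ is a $\delta$-PRS at time $t$ if $\PP(X_t\in\mS)\ge1-\delta$ for all $x_0\in\mX_0$ and all deterministic piecewise continuous inputs.
\end{definition}

There is usually no smallest $\delta$-PRS, since one can cut out any open region of sufficiently small probability. We therefore ask for a smallest one up to dilation.

\begin{problem}\label{pb:1}
Given the system~\eqref{eq:sde} and $\delta$, find a $\delta$-PRS that lies within a small distance of every other $\delta$-PRS.
\end{problem}

\begin{problem}\label{pb:2}
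Given a set of failing trajectories, decide by a deterministic condition, up to a small margin, whether feedback can keep the failure probability below $\delta$.
\end{problem}

\subsection{Separation Strategy and Residual Deviation}
The strategy of~\cite{JLC} compares $X$ with the noise-free trajectory $x^0$. We split the noise itself as $dW=w\,dt+dB$ and compare $X$ with the trajectory $x^w$ that has the same initial state and input. Here $w$ is adapted, and \eqref{eq:det} is solved path by path. The drift $w$ accounts for the rarity of an event. The \emph{residual deviation} $\|X_t-x^w_t\|$ then has to be bounded only with constant probability under $\PP^w$.

Let $\psi_t=\int_0^tc_sds$, and define
\begin{align}
\Psi_t&=\int_0^t\sigma_s^2e^{2(\psi_t-\psi_s)}ds,\nonumber\\
N_t^b&=\int_0^t\nu_s\,e^{2(\psi_t-\psi_s)+2b\ell\sqrt{t-s}}ds.\label{eq:N}
\end{align}
For additive noise $N^b_t$ does not depend on $b$, and we write $N_t$. This is the mean-square bound of~\cite{PTS}. It equals $n\Psi_t$ if $\nu_t=n\sigma_t^2$. The following extension is proved in the Appendix.

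\begin{lemma}\label{lem:ms}
Under Assumption~\ref{as:1}, for every input and every $w\in\mW_b$, we have $\E^w\|X_t-x^w_t\|^2\le N^b_t$.
\end{lemma}

\section{Worst-Case Bound and Limitations}\label{sec:lim}
The $\delta$-PRS of~\cite[Theorem~2]{JLC} is
\begin{equation}\label{eq:old}
\mR^0_t\oplus\mB\Big(\sqrt{\Psi_t(\varepsilon_1n+\varepsilon_2\log(1/\delta))}\Big),
\end{equation}
with constants $\varepsilon_1>0$ and $\varepsilon_2>2$. A radius that depends only on $n$, $c_t$, $\sigma_t$ and $\delta$ must also be valid for $dX_t=c_tX_tdt+\sigma_tdW_t$. It is therefore at least $\beta_\delta\sqrt{\Psi_t}$. For the scalar system
\begin{equation}\label{eq:cubic}
dX_t=-(X_t+X_t^3)dt+dW_t,\qquad X_0=0,
\end{equation}
the radius $\sqrt{\beta_\delta}+1$ suffices (Section~\ref{sec:case}). Hence no improvement of the constants in~\eqref{eq:old} solves Problem~\ref{pb:1}.

Gaussian isoperimetry~\cite{Bor} suggests a better description. Given a set of Brownian paths of probability $\frac12$, with probability at least $1-\delta$ the path $W$ is a member of that set plus $\int w\,dt$ for some $w\in\mD_{\beta_\delta}$. However, this $w$ may depend on the future of the noise, so It\^o calculus and Lemma~\ref{lem:ms} do not apply. We show next that the drift can be made adapted with no increase in the budget.

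\section{An Exact Formula for Adapted Drifts}\label{sec:gauss}

\subsection{Events as Adapted Half-Spaces}
Let $M$ be a martingale with values in $[0,1]$, with $M_0=\Phi(z)$ for some $z\in\R$ and $dM_t=h_t^\top dW_t$. Let $\tau$ be the first time that $M$ hits $\{0,1\}$, or $T$ if there is no such time. For $t<\tau$ set
\begin{equation}\label{eq:theta}
\begin{gathered}
Z_t=\Phi^{-1}(M_t),\qquad \zeta_t=h_t/\Phi'(Z_t),\\
\Lambda_t=\int_0^t\|\zeta_s\|^2ds,\qquad \theta_t=e^{-\Lambda_t/2}\zeta_t,
\end{gathered}
\end{equation}
and set $\theta_t=0$ for $t\ge\tau$. We call $\theta$ the \emph{normal} of $M$.

\begin{lemma}\label{lem:normal}
We have $\theta\in\mW_1$, and for every $b\ge0$:
\begin{enumerate}
\item $\PP^w(M_T=1)\le\Phi(z+b)$ for all $w\in\mW_b$;
\item $\PP^{b\theta}(M_T>0)\ge\Phi(z+b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t<\tau$ we have
\begin{equation}\label{eq:qv}
\int_0^t\|\theta_s\|^2ds=1-e^{-\Lambda_t},
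\end{equation}
so $\theta\in\mW_1$. Since $(\Phi^{-1})''(M_t)=Z_t/\Phi'(Z_t)^2$, It\^o's formula gives $dZ_t=\zeta_t^\top dW_t+\frac12Z_t\|\zeta_t\|^2dt$ before $\tau$. Therefore
\begin{equation}\label{eq:Y}
e^{-\Lambda_t/2}Z_t=z+\int_0^t\theta_s^\top dW_s,\qquad t<\tau.
\end{equation}
As $t\uparrow\tau$, the right-hand side tends to the finite limit $Y=z+\int_0^T\theta_s^\top dW_s$.

The martingale $M$ is absorbed at $0$ and $1$. So, as $t\uparrow\tau$, we have $Z_t\to+\infty$ on $\{M_T=1\}$ and $Z_t\to-\infty$ on $\{M_T=0\}$. On both events, \eqref{eq:Y} forces $\Lambda_t\to\infty$. With~\eqref{eq:qv}, this shows that almost surely
\begin{equation}\label{eq:half}
\begin{aligned}
M_T=1&\ \Longrightarrow\ \en{\theta}=1\text{ and }Y\ge0,\\
M_T=0&\ \Longrightarrow\ \en{\theta}=1\text{ and }Y\le0.
\end{aligned}
\end{equation}

Fix $w\in\mW_b$ and work under $\PP^w$. Adjoin an independent standard normal variable $\xi$, and put
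\[
\Xi=\int_0^T\theta_s^\top dB_s+\big(1-\en{\theta}^2\big)^{1/2}\xi .
\]
For $\lambda\in\R$, integrating out $\xi$ and using Novikov's criterion gives
\[
\E^we^{\lambda\Xi-\lambda^2/2}
=\E^we^{\lambda\int_0^T\theta^\top dB-\lambda^2\en{\theta}^2/2}=1 .
\]
Thus $\Xi$ is standard normal. On $\{\en{\theta}=1\}$ we have
\[
Y=z+\int_0^T\theta_s^\top w_s\,ds+\Xi .
\]
If $M_T=1$, then \eqref{eq:half} and the Cauchy--Schwarz inequality give $\Xi\ge-z-b$. This proves (i). If $w=b\theta$ and $M_T=0$, then \eqref{eq:half} gives $\Xi\le-z-b$. This proves (ii).
\end{proof}

\begin{theorem}\label{thm:gauss}
For every event $E\in\mF_T$ and every $b\ge0$,
\begin{equation}\label{eq:gauss}
\max_{w\in\mW_b}\PP^w(E)=\Phi\big(\Phi^{-1}(\PP(E))+b\big).
\end{equation}
\end{theorem}

\begin{proof}
If $\PP(E)\in\{0,1\}$, use the equivalence of $\PP^w$ and $\PP$. Otherwise apply Lemma~\ref{lem:normal} to $M_t=\PP(E\mid\mF_t)$. Up to null sets, $E=\{M_T=1\}=\{M_T>0\}$.
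\end{proof}

In particular, $\PP(E)\le\delta$ if and only if no adapted drift with budget $\beta_\delta$ gives $E$ probability above $\frac12$.

\begin{remark}\label{rem:credit}
Martingale proofs of Gaussian isoperimetry are known, see for example~\cite{BM}. The comparison of $\PP(E\mid\mF_t)$ with the martingale of a half-space through a change of clock is used by Eldan~\cite{Eld}, and \eqref{eq:theta} is a form of that idea. The inequality ``$\le$'' in~\eqref{eq:gauss} is the continuous-time analogue of fully adaptive composition in Gaussian differential privacy~\cite{ST}. Online versions of concentration of measure in product spaces appear in~\cite{EMM}. The small-noise exponential rate of a closely related supremum is found in~\cite[(1.7)]{CHK}. What we need here is that the Gaussian bound is attained exactly, for every event, under an almost sure budget.
\end{remark}

\subsection{Two-Sided Separation}

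\begin{proposition}[Two-sided separation]\label{prop:sep}
Let $\delta\in(0,\frac12]$, $\beta=\beta_\delta$ and $a,r\ge0$. Suppose that
\begin{equation}\label{eq:med}
\PP^w(\|X_t-x^w_t\|>r)<\Phi(a)
\end{equation}
for all $x_0\in\mX_0$, all piecewise continuous inputs and all $w\in\mW_{\beta+a}$. Then:
\begin{enumerate}
\item $\mR_t^{\beta+a}\oplus\mB(r)$ is a $\delta$-PRS;
\item every $\delta$-PRS $\mS$ satisfies $\mR_t^{\beta-a}\subseteq\mS\oplus\mB(r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $x_0$ and $u$, and let $E$ be the event that $X_t\notin\mR_t^{\beta+a}\oplus\mB(r)$. For $w\in\mW_{\beta+a}$ we have $x^w_t\in\mR_t^{\beta+a}$ almost surely. Hence $\PP^w(E)<\Phi(a)$ by~\eqref{eq:med}. Theorem~\ref{thm:gauss} gives $\Phi^{-1}(\PP(E))+\beta+a<a$, that is, $\PP(E)<\delta$.

(ii) Fix $x_0$, $u$ and $w\in\mD_{\beta-a}$. The event $E=\{\|X_t-x^w_t\|\le r\}$ satisfies $\PP^w(E)>\Phi(-a)$. Theorem~\ref{thm:gauss} gives $\Phi^{-1}(\PP(E))+\beta-a>-a$, that is, $\PP(E)>\delta$. So $E$ meets $\{X_t\in\mS\}$, and $x^w_t\in\mS\oplus\mB(r)$. This set is closed, so it contains $\mR_t^{\beta-a}$.
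\end{proof}

\section{Probabilistic Reachable Set}\label{sec:prs}

\subsection{Two-Sided Characterization}

\begin{theorem}\label{thm:prs}
Suppose Assumption~\ref{as:1} holds. Let $t\in(0,T]$, $\delta\in(0,\frac12]$, $\beta=\beta_\delta$ and $r=(2N_t^\beta)^{1/2}$. Then:
\begin{enumerate}
\item $\mR_t^\beta\oplus\mB(r)$ is a $\delta$-PRS of~\eqref{eq:sde};
\item every $\delta$-PRS $\mS$ satisfies $\mR_t^\beta\subseteq\mS\oplus\mB(r)$.
\end{enumerate}
More generally, for every $a\ge0$, both conclusions of Proposition~\ref{prop:sep} hold with $r=(N_t^{\beta+a}/\Phi(a))^{1/2}$.
\end{theorem}

\begin{proof}
If $V\ge0$, $\E V\le N$ and $q\in(0,1)$, then $\PP(V>N/q)<q$. Together with Lemma~\ref{lem:ms}, this gives~\eqref{eq:med}. The first statement is the case $a=0$.
\end{proof}

The $\delta$-PRS in (i) is contained in $\mS\oplus\mB(2r)$ for every $\delta$-PRS $\mS$, which answers Problem~\ref{pb:1}. For additive noise with constants $c<0$ and $\nu$, we have $r\le\sqrt{\nu/|c|}$ for all $t$ and $\delta$.

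The theorem also locates quantiles. Let $\phi:\R^n\to\R$ be $1$-Lipschitz. Let $q_\delta$ be the least $q$ for which $\{\phi\le q\}$ is a $\delta$-PRS. Then (i) and (ii) give
\[
\sup_{\mR^\beta_t}\phi-r\ \le\ q_\delta\ \le\ \sup_{\mR^\beta_t}\phi+r .
\]

\textit{Computation.} Finding $\mR^\beta_t$ is a deterministic reachability problem with one more state, the energy spent. We make no claim about its complexity. Any closed over-approximation of $\mR^\beta_t$ may be used in (i).

\textit{Weighted norms.} As in~\cite{JLC}, the change of variables $x\mapsto P^{1/2}x$ gives the theorem for the norm $\|x\|_P=\sqrt{x^\top Px}$. The set $\mR_t^\beta$ does not depend on $P$, so the metric affects only the buffer.

\subsection{Tightness of the Buffer}
For additive noise, Theorem~\ref{thm:prs} allows every buffer $r>\sqrt{N_t}$, at the price of a shift $a$ in the budget that is independent of $\delta$. Below $\sqrt{N_t}$ no shift suffices.

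\begin{theorem}\label{thm:sharp}
Fix $c\in\R$ and $\sigma,t>0$, and let $N_t=\sigma^2\int_0^te^{2cs}ds$. Let $r<\sqrt{N_t}$, $\delta\in(0,\frac12]$ and $b\ge0$. There is a system with $n=2$, $m=1$, $\mX_0=\{0\}$ and no input, satisfying Assumption~\ref{as:1} with $c_s=c$, $\sigma_s^2=\nu_s=\sigma^2$ and $\ell=0$, such that:
\begin{enumerate}
\item $\mR^b_t\oplus\mB(r)$ is not a $\delta$-PRS;
\item $\mR^0_t\not\subseteq\mS\oplus\mB(r)$ for some $\delta$-PRS $\mS$.
\end{enumerate}
\end{theorem}

\begin{proof}
The drift will confine the state to a narrow wedge. Write $x=(y,z)$. For small $\epsilon>0$ put $L=\epsilon^{-4}$ and
\[
p=\max(y-\epsilon z,0),\qquad q=\max(-y-\epsilon z,0).
\]
Let $g=(\sigma,0)^\top$ and $f=cx-\frac L2\nabla(p^2+q^2)$, that is,
\[
f(x)=\big(cy-L(p-q),\ cz+\epsilon L(p+q)\big)^\top .
\]
This drift is Lipschitz. It satisfies Assumption~\ref{as:1} because $p^2+q^2$ is convex. Along all trajectories from the origin $z\ge0$, and hence $pq=0$. Put $\Delta=p+q$, so that $|y|\le\epsilon z+\Delta$. Where $p>0$, the drift of $p$ is $-L'p$ with $L'=L(1+\epsilon^2)-c\ge L/2$, and likewise for $q$. Below, $C$ denotes constants that depend only on $c,\sigma,t$.

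\emph{Deterministic trajectories.} Almost everywhere,
\begin{align*}
\tfrac{d}{ds}(|y|+z/\epsilon)&\le c(|y|+z/\epsilon)+\sigma|w|,\\
\tfrac{d}{ds}\Delta^2&\le-2L'\Delta^2+2\sigma\Delta|w|\le\sigma^2w^2/L .
\end{align*}
Thus $z_t\le Cb\epsilon$ and $\Delta_t\le Cb\epsilon^2$ for $w\in\mD_b$. It follows that $\mR^b_t\subseteq\mB(Cb\epsilon)$.

\emph{Stochastic trajectories.} Since $x^\top f(x)=c\|x\|^2-L\Delta^2$, It\^o's formula gives
\begin{equation}\label{eq:wedge}
\|X_t\|^2=N_t+2\int_0^te^{2c(t-s)}\big(\sigma y_sdW_s-L\Delta_s^2ds\big).
\end{equation}
The same identity at earlier times shows that $\E\|X_s\|^2\le C$ for $s\le t$. Since $z_t=\epsilon L\int_0^te^{c(t-s)}\Delta_sds$, we obtain $\E\int_0^t\Delta_sds\le C\epsilon^3$. It\^o's formula for the $C^2$ function $p^3+q^3$ gives
\[
0\le\E\Delta_t^3=3\,\E\int_0^t(\sigma^2\Delta_s-L'\Delta_s^3)\,ds ,
\]
so $\E\int_0^t\Delta_s^3ds\le C\epsilon^7$. By the Cauchy--Schwarz inequality, $\E\int_0^t\Delta_s^2ds\le C\epsilon^5$. Consequently $\E\int_0^ty_s^2ds\le C\epsilon^2$. Inserting these two bounds in~\eqref{eq:wedge} yields
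\[
\E\,\big|\|X_t\|^2-N_t\big|\le C\epsilon .
\]

Choose $r'$ with $r<r'<\sqrt{N_t}$, and let $\mS=\{\|x\|\ge r'\}$. For small $\epsilon$ we have $\PP(X_t\in\mS)>1-\delta\ge\delta$, and $\mS$ is disjoint from $\mR^b_t\oplus\mB(r)$. This proves (i). Since $\mR^0_t=\{0\}$, it also proves (ii).
\end{proof}

\subsection{Expanding Dynamics}
If $c_t\equiv c>0$, both the radius in~\eqref{eq:old} and the buffer in Theorem~\ref{thm:prs} grow like $e^{ct}$. When the noise acts in every direction, a little extra budget can be spent on tracking. Then $\Psi_t$ enters only through its logarithm.

\begin{theorem}\label{thm:log}
Suppose Assumption~\ref{as:1} holds with $\ell=0$, and $g_sg_s^\top\succeq\kappa^{-1}\sigma_s^2I_n$ for some $\kappa\ge1$ and all $s$. For $t\in(0,T]$ and $\epsilon>0$, let
\[
J=\kappa n\log\Big(1+\frac{\Psi_t}{\kappa\epsilon^2}\Big),\qquad a=\sqrt{3J}.
\]
Then, for every $\delta\in(0,\frac12]$ and $\beta=\beta_\delta$:
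\begin{enumerate}
\item $\mR_t^{\beta+a}\oplus\mB(\epsilon a)$ is a $\delta$-PRS;
\item every $\delta$-PRS $\mS$ satisfies $\mR_t^{\beta-a}\subseteq\mS\oplus\mB(\epsilon a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the scalar linear-quadratic gain
\[
S_s=\frac{e^{2(\psi_t-\psi_s)}}{\epsilon^2+\kappa^{-1}\int_s^t\sigma_\tau^2e^{2(\psi_t-\psi_\tau)}d\tau},\qquad s\le t .
\]
It satisfies $\dot S_s+2c_sS_s=\kappa^{-1}\sigma_s^2S_s^2$, $S_t=\epsilon^{-2}$ and $\int_0^tn\sigma_s^2S_sds=J$. For a process $y$ with $y_0=x_0$, put
\begin{gather*}
v=X-y,\qquad k_s=S_sg_s^\top v_s,\\
G_s=S_s\|v_s\|^2+\int_0^s\|k_\tau\|^2d\tau .
\end{gather*}
Suppose that, up to a stopping time $\varrho\le t$,
\begin{equation}\label{eq:track}
dv_s=\big(f(X_s,u_s,s)-f(y_s,u_s,s)-g_sk_s\big)ds+g_sdB_s,
\end{equation}
where $B$ is a Brownian motion. Then the drift of $G$ is at most
\[
(\dot S_s+2c_sS_s)\|v_s\|^2-\|k_s\|^2+n\sigma_s^2S_s\le n\sigma_s^2S_s .
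\]
So $G_\varrho$ has expectation at most $J$, and $G_\varrho<a^2$ with probability at least $\frac23$.

(i) Let $w\in\mW_\beta$, and define $y$ on $[0,t]$ by
\[
\dot y_s=f(y_s,u_s,s)+g_s(w_s+k_s).
\]
Under $\PP^w$, \eqref{eq:track} holds with $\varrho=t$. On $\{G_t<a^2\}$ we have $y_t\in\mR_t^{\beta+a}$ and $\|v_t\|\le\epsilon a$. Thus $X_t\notin\mR_t^{\beta+a}\oplus\mB(\epsilon a)$ has $\PP^w$-probability at most $\frac13$, for every $w\in\mW_\beta$. By Theorem~\ref{thm:gauss}, its $\PP$-probability is below $\delta$.

(ii) Let $w\in\mD_{\beta-a}$ and $y=x^w$. Let $\varrho$ be the first time that $G$ reaches $a^2$, or $t$ if there is no such time. Then $w'_s=w_s-k_s\mathbf 1_{\{s\le\varrho\}}$ belongs to $\mW_\beta$, and \eqref{eq:track} holds under $\PP^{w'}$. On $\{G_\varrho<a^2\}$ we have $\varrho=t$ and $\|v_t\|\le\epsilon a$. By Theorem~\ref{thm:gauss}, $\PP(\|X_t-x^w_t\|\le\epsilon a)>\delta$. We conclude as in Proposition~\ref{prop:sep}(ii).
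\end{proof}

For $g=\sigma I_n$ and constant $c>0$, the choice $\epsilon^2=\sigma^2/(2c)$ gives the shift $a=\sqrt{6nct}$ and the buffer $\sigma\sqrt{3nt}$.

\begin{remark}
A shift of order $\sqrt{nt}$ is needed in (i) for this buffer. Take $g=I_n$, $x_0=0$ and $f_i(x)=\max(\sin x_i,0)$, so that $c=1$. Each coordinate of $X$, taken modulo $2\pi$, is an ergodic diffusion with positive invariant density. Hence $\|X_t\|/t\to\mu\sqrt n$ almost surely, for a constant $\mu>0$. Now let $F(\xi)=\int_0^\xi\max(-\sin s,0)\,ds$, so that $|\xi|\le\pi|F(\xi)|+2\pi$. Along~\eqref{eq:det} we have $|\frac{d}{dt}F(x_i)|\le|w_i|$. Therefore $\mR^b_t\subseteq\mB(\pi b\sqrt t+2\pi\sqrt n)$. For large $t$, a $\delta$-PRS of the form $\mR^b_t\oplus\mB(r)$ with $r\le\mu t\sqrt n/2$ must have $b\ge\mu\sqrt{nt}/(4\pi)$.
\end{remark}

\section{Probabilistic Safety under Feedback}\label{sec:game}
In this section $x_0$ is fixed and $c,\sigma,\nu$ are constant in time, which can be arranged by taking maxima over $[0,T]$.

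\subsection{Stochastic Problem and Deterministic Game}
Fix any sampling times $0=t_0<\dots<t_K=T$. We identify $\bu=(u_0,\dots,u_{K-1})\in\mU^K$ with the input equal to $u_j$ on $[t_j,t_{j+1})$. A \emph{policy} $\pi$ is a random element of $\mU^K$ whose entry $u_j$ is $\mF_{t_j}$-measurable.

Let $\mA\subseteq C([0,T];\R^n)$ be a closed set of failing trajectories. Examples are the paths that leave an open safe set, and the paths that either leave it or never enter an open target. Define
\[
p^*(\mA)=\inf_\pi\PP(X^\pi\in\mA).
\]
In the supremum norm, let $\mA^{+r}$ be the set of paths at distance at most $r$ from $\mA$. Let $\mA^{-r}$ be the set of paths whose closed $r$-neighborhood lies in $\mA$.

\begin{definition}[Critical budget]
A \emph{disturbance strategy} with budget $b$ is a map $\bu\mapsto w[\bu]$ from $\mU^K$ to $\mD_b$ such that, for each $j$, the restriction of $w[\bu]$ to $[0,t_{j+1}]$ depends only on $u_0,\dots,u_j$. It \emph{forces} a set of paths $\mA'$ if $x^{\bu,w[\bu]}\in\mA'$ for all $\bu$. The critical budget $\rho(\mA')\in[0,\infty]$ is the infimum of the budgets of strategies that force $\mA'$.
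\end{definition}

Thus $\rho$ is the value of a deterministic game for~\eqref{eq:det}. In each period the controller chooses its input, and the disturbance then responds.

For any $\gamma>0$ define
\begin{equation}\label{eq:rbar}
\begin{aligned}
\Gamma_b&=\max_{0\le s\le T}\big((c+\gamma)s+b\ell\sqrt s\big),\\
\bar r_b&=e^{\Gamma_b}\sqrt{\frac{\nu+2\sigma^2\log(2+2\gamma T)}{\gamma}} .
\end{aligned}
\end{equation}
If $c<0$ and $\ell=0$, the choice $\gamma=|c|$ gives $\Gamma_b=0$. If $c<0$ and $\ell>0$, the choice $\gamma=|c|/2$ gives $\Gamma_b\le b^2\ell^2/(2|c|)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:tube}
Under Assumption~\ref{as:1}, for every policy $\pi$ and every $w\in\mW_b$,
\[
\PP^w\Big(\sup_{t\le T}\|X^\pi_t-x_t^{\pi,w}\|\le\bar r_b\Big)>\tfrac12 .
\]
\end{lemma}

\subsection{Two-Sided Characterization}

\begin{theorem}\label{thm:game}
Suppose Assumption~\ref{as:1} holds and $\mA$ is closed. Let $b\ge0$ and $r=\bar r_b$. For any sampling times:
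\begin{enumerate}
\item if $\rho(\mA^{+r})>b$, then $p^*(\mA)\le\Phi(-b)$;
\item if $\rho(\mA^{-r})<b$, then $p^*(\mA)\ge\Phi(-b)$.
\end{enumerate}
For additive noise $r$ does not depend on $b$, and therefore
\begin{equation}\label{eq:sandwich}
\Phi\big(-\rho(\mA^{-r})\big)\le p^*(\mA)\le\Phi\big(-\rho(\mA^{+r})\big),
\end{equation}
where the upper bound requires $\rho(\mA^{+r})>0$.
\end{theorem}

\begin{proof}
We start with (ii). Take a strategy with budget $b$ that forces $\mA^{-r}$. If the policy $\pi$ takes finitely many values, then $w=w[\pi]$ belongs to $\mW_b$, and $x^{\pi,w}\in\mA^{-r}$. Lemma~\ref{lem:tube} gives $\PP^w(X^\pi\in\mA)>\frac12$. Theorem~\ref{thm:gauss} then gives $\PP(X^\pi\in\mA)>\Phi(-b)$.

For a general policy, round its entries to finer and finer finite nets of $\mU$. The corresponding solutions converge to $X^\pi$ uniformly in probability. This is the usual It\^o--Gr\"onwall stability estimate, stopped when $X^\pi$ leaves a large ball, on which $f$ is uniformly continuous. Since $\mA$ is closed, $\PP(X^\pi\in\mA)\ge\Phi(-b)$.

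For (i), suppose that $p^*(\mA)>\Phi(-b)$. We construct a strategy with budget $b$ that forces $\mA^{+r}$. In the first two steps the inputs are restricted to a finite set $\mV\subseteq\mU$.

\emph{Step 1: One family of drifts for all policies.} For $\bu\in\mV^K$ put $V_K^\bu=\mathbf 1_{\{X^\bu\in\mA\}}$ and
\[
V_j^\bu=\min_{u_j\in\mV}\E(V_{j+1}^\bu\mid\mF_{t_j}).
\]
Then $V_j^\bu$ depends on $\bu$ only through $u_0,\dots,u_{j-1}$. The policy that selects a minimizer at each stage fails with probability $V_0$. Hence $V_0>\Phi(-b)$.

Set $M_0^\bu=\Phi(-b)$. For $t\in[t_j,t_{j+1}]$ define
\[
M_t^\bu=\frac{M_{t_j}^\bu}{\E(V_{j+1}^\bu\mid\mF_{t_j})}\;\E(V_{j+1}^\bu\mid\mF_t),
\]
with $0/0=0$. By induction, $M_{t_j}^\bu\le V_j^\bu\le\E(V_{j+1}^\bu\mid\mF_{t_j})$, so the fraction lies in $[0,1]$. Thus $M^\bu$ is a continuous martingale with values in $[0,1]$, and $M_T^\bu\le\mathbf 1_{\{X^\bu\in\mA\}}$. Let $\theta^\bu$ be its normal. On $[0,t_{j+1}]$, both $M^\bu$ and $\theta^\bu$ depend only on $u_0,\dots,u_j$.

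For a $\mV$-valued policy $\pi$, define $M^\pi=M^\bu$ and $\theta^\pi=\theta^\bu$ on $\{\pi=\bu\}$. On that event we also have $X^\pi=X^\bu$. The entries $u_0,\dots,u_j$ of $\pi$ are $\mF_{t_j}$-measurable, so $M^\pi$ is a martingale. By~\eqref{eq:theta}, its normal is $\theta^\pi$. Lemma~\ref{lem:normal}(ii) with $z=-b$ gives $\PP^{b\theta^\pi}(X^\pi\in\mA)\ge\frac12$. By Lemma~\ref{lem:tube} and the equivalence of the measures,
\begin{equation}\label{eq:pos}
\PP\big(x^{\pi,b\theta^\pi}\in\mA^{+r}\big)>0
\end{equation}
for every $\mV$-valued policy $\pi$.

\emph{Step 2: Removing the randomness.} Write the Brownian path as $\omega=(\omega_0,\dots,\omega_{K-1})$, where $\omega_j$ is its increment path on $[t_j,t_{j+1}]$. These pieces are independent. Choose versions of the normals such that $\theta^\bu$ restricted to $[t_j,t_{j+1}]$ is an $L^2$-valued Borel function of $(u_0,\omega_0,\dots,u_j,\omega_j)$.

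Let $Q_K(\bu,\omega)$ be the indicator of
\[
\en{\theta^\bu(\omega)}\le1\quad\text{and}\quad x^{\bu,b\theta^\bu(\omega)}\in\mA^{+r}.
\]
Define, at every history $(u_0,\omega_0,\dots,u_{j-1},\omega_{j-1})$,
\[
Q_j=\min_{u_j\in\mV}\int Q_{j+1}\,\PP(d\omega_j).
\]
The number $Q_0$ is the probability in~\eqref{eq:pos} for the policy that selects these minimizers. Hence $Q_0>0$. If $Q_j>0$ at some history, then for each $u_j\in\mV$ there is an $\omega_j$ with $Q_{j+1}>0$. Choosing these successively gives $\omega[\bu]$ with $Q_K(\bu,\omega[\bu])=1$, where $\omega_j[\bu]$ depends only on $u_0,\dots,u_j$. Then
\[
w[\bu]=b\,\theta^\bu(\omega[\bu])
\]
is a strategy on $\mV^K$ with budget $b$ that forces $\mA^{+r}$.

\emph{Step 3: All inputs.} Give $\mD_b$ the weak topology. By Tychonoff's theorem, the space of all maps $\mU^K\to\mD_b$ is compact. For finite $\mV$, let $F_\mV$ be the set of maps whose restriction to $\mV^K$ is a strategy that forces $\mA^{+r}$. It is nonempty by Step~2. It is closed, because restriction to a subinterval and $w\mapsto x^{\bu,w}$ are weakly continuous and $\mA^{+r}$ is closed. Moreover, $F_{\mV\cup\mV'}\subseteq F_\mV\cap F_{\mV'}$. Hence some map belongs to every $F_\mV$. Each condition in the definition of a forcing strategy involves at most two input sequences, so this map forces $\mA^{+r}$ on all of $\mU^K$. Thus $\rho(\mA^{+r})\le b$, which proves (i).

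Finally, \eqref{eq:sandwich} follows by letting $b$ tend to the respective critical budgets.
\end{proof}

With $b=\beta_\delta$, Theorem~\ref{thm:game} answers Problem~\ref{pb:2}. For a contracting system with additive noise, the margin is
\[
r=\sqrt{\big(\nu+2\sigma^2\log(2+2|c|T)\big)/|c|}
\]
for every $\delta$. The erosion depths in~\cite{tube,LMYC} grow like $\sqrt{\log(1/\delta)}$ and give sufficient conditions only. The logarithm of $T$ cannot be dropped. For a scalar Ornstein--Uhlenbeck process, $\sup_{t\le T}|x^w_t|$ is bounded uniformly over $T$ and $w\in\mD_b$, while $\sup_{t\le T}|X_t|$ grows like $\sqrt{\log T}$.

\begin{remark}
Replacing $g$ by $\epsilon g$ and $b$ by $b/\epsilon$ leaves $\Gamma_b$ unchanged and multiplies $\bar r_b$ by $\epsilon$. When $\mU$ is a single point, Theorem~\ref{thm:game} is thus a non-asymptotic form of the Freidlin--Wentzell estimates~\cite{FW}. The neighborhoods have width $O(\epsilon)$, and there is no further error term.
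\end{remark}

\subsection{An Explicit Controller}
The proof of Theorem~\ref{thm:game}(i) does not say how to turn a deterministic controller into a stochastic one. With a slightly larger budget and margin, this can be done by running the deterministic controller on a copy of the plant. The construction follows the idea of control with a guide of Krasovskii and Subbotin~\cite{KS}. Let
\begin{equation}\label{eq:U}
U(v)=\frac{1}{1+\gamma T}\exp\Big(\frac{\gamma\|v\|^2-\nu}{2\sigma^2}\Big).
\end{equation}

\begin{proposition}[Controller transfer]\label{prop:guide}
Suppose Assumption~\ref{as:1} holds with $\ell=0$ and $c=-\gamma<0$. For $\delta\in(0,1)$, let $b^2=2\log(e/\delta)$ and
\[
r^2=\gamma^{-1}\Big(\nu+2\sigma^2\log\big((1+\gamma T)\log(e/\delta)\big)\Big).
\]
Suppose that Borel rules $u_j=\alpha_j(w|_{[0,t_j]})$ keep the trajectory of~\eqref{eq:det} outside $\mA^{+r}$ for all $w\in\mD_b$. Apply to~\eqref{eq:sde} the inputs that these rules produce from
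\[
\dot y_t=f(y_t,u_t,t)+g_tw_t,\qquad w_t=g_t^\top\nabla U(X_t-y_t),
\]
with $y_0=x_0$. Then $\PP(X\in\mA)\le\delta$.
\end{proposition}

\begin{proof}
The closed loop is solved one sampling interval at a time. Let $v=X-y$. By It\^o's formula and inequality~\eqref{eq:gen} in the Appendix,
\begin{multline*}
U(v_t)+\tfrac12\int_0^t\|w_s\|^2ds\\
\le1+\Big(\int_0^tw_s^\top dW_s-\tfrac12\int_0^t\|w_s\|^2ds\Big).
\end{multline*}
The exponential of the bracket is a nonnegative local martingale started at $1$. So the bracket is almost surely bounded above, and $y$ does not explode. With probability at least $1-\delta$, the bracket never exceeds $\log(1/\delta)$. On that event $\en{w}\le b$ and $\sup_t\|v_t\|\le r$. Hence $y\notin\mA^{+r}$ and $X\notin\mA$.
\end{proof}

\section{Case Studies of Probabilistic Reachability}\label{sec:case}
Dissipation inequalities give a convenient over-approximation of $\mR^b_t$. Unlike a stochastic barrier condition, the condition below contains no second derivatives.

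\begin{proposition}[Dissipation-based reachability]\label{prop:diss}
Suppose Assumption~\ref{as:1} holds. Let $H(x,t)$ be $C^1$, with $H(\cdot,0)\le0$ on $\mX_0$ and
\[
\partial_tH+\nabla H^\top f+\tfrac12\|g^\top\nabla H\|^2\le0\quad\text{for all }x,u,t.
\]
Then, for $\delta\in(0,\frac12]$ and $\beta=\beta_\delta$, the set
\[
\{x:H(x,t)\le\beta^2/2\}\oplus\mB\big((2N_t^\beta)^{1/2}\big)
\]
is a $\delta$-PRS.
\end{proposition}

\begin{proof}
Along~\eqref{eq:det}, $\frac{d}{dt}H(x_t,t)\le\frac12\|w_t\|^2$. So the sublevel set contains $\mR_t^\beta$, and Theorem~\ref{thm:prs}(i) applies.
\end{proof}

\subsection{Cubic Drift}
For~\eqref{eq:cubic}, take $H=x^2+x^4/2$. Here $c=-1$ and $N_t\le\frac12$. Proposition~\ref{prop:diss} gives $|X_t|\le\sqrt{\beta_\delta}+1$ with probability at least $1-\delta$. This radius has order $(\log(1/\delta))^{1/4}$, while that of~\eqref{eq:old} has order $(\log(1/\delta))^{1/2}$.

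\subsection{Inverted Pendulum}
The controlled pendulum of~\cite{JLC} has
\[
f(x)=\begin{bmatrix}x_2\\10\sin x_1-20x_1-20x_2\end{bmatrix},\qquad
g=\begin{bmatrix}0\\0.1\end{bmatrix}.
\]
We start it at the origin. By~\cite{JLC}, it has rate $c=-0.5$ in the norm given by $P=\left[\begin{smallmatrix}35.68&2.21\\2.21&1.27\end{smallmatrix}\right]$. In this norm $\sigma^2=\nu=g^\top Pg=0.0127$, so $N_t\le0.0127$. The function
\[
H=4000\big(\tfrac12x_2^2+10x_1^2+10\cos x_1-10\big)
\]
satisfies the dissipation inequality with equality, and $H\ge20000\,x_1^2$. Since $(P^{-1})_{11}<0.0315$, at each time the angle is at most
\[
0.005\,\beta_\delta+0.0283
\]
in absolute value, with probability at least $1-\delta$. For $\delta=10^{-9}$ this is below $0.059$. With the same $P$ and large $t$, the bound from~\eqref{eq:old} exceeds $0.128$ for all $\varepsilon_1>0$ and $\varepsilon_2>2$.

\section{Conclusion}
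For systems with one-sided Lipschitz drift and bounded Lipschitz diffusion, probabilistic reachability at level $\delta\le\frac12$ agrees with deterministic reachability at budget $\Phi^{-1}(1-\delta)$, up to an explicit buffer. This holds for reachable sets, and for closed trajectory specifications under sampled-data feedback. For additive noise the buffer is independent of $\delta$, and at a fixed time its exact threshold is $\sqrt{N_t}$. For state-dependent noise our buffer depends on $\delta$, and we have not shown that this dependence is optimal. Output feedback and non-Gaussian noise are not covered.

\appendix
\subsection{Proof of Lemma~\ref{lem:ms}}
Let $v=X-x^w$. Under $\PP^w$ we have $dv_s=\mu_sds+g_s(X_s)dB_s$, where
\begin{multline*}
\mu_s=f(X_s,u_s,s)-f(x^w_s,u_s,s)\\+\big(g_s(X_s)-g_s(x^w_s)\big)w_s .
\end{multline*}
By Assumption~\ref{as:1},
\begin{equation}\label{eq:mu}
v_s^\top\mu_s\le(c_s+\ell\|w_s\|)\|v_s\|^2 .
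\end{equation}
This holds for any progressively measurable input. Fix $\eta>0$, and put $R_s=b^2+\eta-\int_0^s\|w_\tau\|^2d\tau\ge\eta$. For $s\le t$, the inequality of arithmetic and geometric means gives
\[
\frac{d}{ds}\sqrt{R_s(t+\eta-s)}
=-\frac{\|w_s\|^2(t+\eta-s)+R_s}{2\sqrt{R_s(t+\eta-s)}}\le-\|w_s\| .
\]
Hence the adapted weight
\[
D_s=\exp\Big(2(\psi_t-\psi_s)+2\ell\sqrt{R_s(t+\eta-s)}\Big)
\]
satisfies $\dot D_s\le-2(c_s+\ell\|w_s\|)D_s$ and $D_t\ge1$. By It\^o's formula and~\eqref{eq:mu}, the drift of $D_s\|v_s\|^2$ is at most $D_s\nu_s$. Localization and Fatou's lemma give
\[
\E^w\|v_t\|^2\le\E^w\int_0^tD_s\nu_s\,ds .
\]
Use $R_s\le b^2+\eta$ and let $\eta\to0$ to obtain~\eqref{eq:N}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tube}}
Let $U$ be as in~\eqref{eq:U}. Suppose that a vector $\mu$ and a matrix $G$ satisfy $v^\top\mu\le-\gamma\|v\|^2$, $GG^\top\preceq\sigma^2I_n$ and $\tr(GG^\top)\le\nu$. With $\xi=(\nu-\gamma\|v\|^2)/(2\sigma^2)$, we have
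\begin{equation}\label{eq:gen}
\begin{aligned}
&\nabla U(v)^\top\mu+\tfrac12\tr\big(G^\top\nabla^2U(v)G\big)\\
&\quad\le\frac{\gamma}{2\sigma^2}U(v)\big(-2\gamma\|v\|^2+\nu+\gamma\|v\|^2\big)\\
&\quad=\frac{\gamma\,\xi e^{-\xi}}{1+\gamma T}\le\frac{\gamma}{e(1+\gamma T)} .
\end{aligned}
\end{equation}
Note also that $U(0)+\gamma T/(e(1+\gamma T))<1$.

Let $v=X^\pi-x^{\pi,w}$, and put
\[
I_t=\int_0^t(c+\gamma+\ell\|w_s\|)\,ds,\qquad A_t=I_t-\min_{s\le t}I_s .
\]
The process $A$ is adapted and absolutely continuous, with $\dot A_t\ge c+\gamma+\ell\|w_t\|$. By the Cauchy--Schwarz inequality, $0\le A_t\le\Gamma_b$. Set $\tilde v_t=e^{-A_t}v_t$. By~\eqref{eq:mu}, its drift $\tilde\mu_t$ under $\PP^w$ satisfies $\tilde v_t^\top\tilde\mu_t\le-\gamma\|\tilde v_t\|^2$. Its diffusion coefficient is $e^{-A_t}g_t(X_t)$. So \eqref{eq:gen} applies to $\tilde v$.

Let $\tau$ be the first time that $U(\tilde v_t)=2$, or $T$ if there is no such time. It\^o's formula gives $\E^wU(\tilde v_\tau)<1$. Therefore, with $\PP^w$-probability greater than $\frac12$, we have $U(\tilde v_t)<2$ for all $t\le T$. On that event,
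\[
\gamma\|\tilde v_t\|^2<\nu+2\sigma^2\log(2+2\gamma T).
\]
Since $\|v_t\|\le e^{\Gamma_b}\|\tilde v_t\|$, the claim follows from~\eqref{eq:rbar}.\hfill$\square$

\end{document}
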